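\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\owa}{\mathrm{owa}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal approximation guarantees for the OWA criterion\\ with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kasperski and Zieli\'nski proved that, for every polynomially solvable combinatorial problem, the Ordered Weighted Average (OWA) of $K$ scenario costs can be minimized within a factor $w_1K$, provided that the weights are nonincreasing. In this paper the assumption on the weights is removed and the best possible guarantee is determined. For every weight vector and target ratio $\rho$, a linear program of size polynomial in $K$ defines a number $H$. The ratio $(1+\epsilon)\rho$ is attained with $O(e^{2H}/\epsilon)$ calls to a solver for the deterministic problem, while the ratio $(1-\epsilon)\rho$ requires a number of calls exponential in $\epsilon^8H$. The algorithm is therefore optimal for each weight vector, up to a factor $1+\epsilon$ in the ratio and a polynomial in the number of calls. The two ends of this trade-off have closed forms. For example, the optimal ratio for the Hurwicz criterion is $\max\{K-1,\alpha K\}$. Under standard hypotheses, both ends are tight already for the minimum $s$-$t$ cut problem.
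\end{abstract}

\section{Introduction}

A path, a spanning tree, an assignment or a cut must often be chosen before the costs of its elements are known. When the uncertainty is described by $K$ scenarios, each solution has $K$ possible costs, and a rule for comparing such cost vectors is needed. The Ordered Weighted Averaging operator (OWA) of Yager~\cite{YA88} multiplies the $j$th largest cost by a weight $w_j$ and adds the products. Suitable weights give the maximum, the average, the quantiles, the trimmed means and the Hurwicz criterion.

The main approximation theorem of Kasperski and Zieli\'nski~\cite{KZ} gives the ratio $w_1K$ for nonincreasing weights. It applies to every problem with a polynomially solvable deterministic version, because it uses nothing but a solver for that version. Many natural weight distributions are not nonincreasing, however. Some of them are treated separately in~\cite{KZ}, and some are shown there to admit no approximation at all. This leaves the question of what can be guaranteed, in the same generality, for a given weight vector.

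We answer this question for all weight vectors. In Section~\ref{secalg} we define a polynomially computable number $H(\pmb w,\rho)$ and give an algorithm with ratio $(1+\epsilon)\rho$ which calls the solver $O(e^{2H(\pmb w,\rho)}/\epsilon)$ times. Its deterministic variant recovers the ratio $w_1K$ and improves both guarantees of~\cite{KZ} for the Hurwicz criterion. In Section~\ref{seclow} we prove a matching lower bound, which is unconditional and covers adaptive randomized algorithms with arbitrary queries. For polynomially bounded weights, the two results characterize the ratios attainable in polynomial time when $K$ is a part of the input. For nonincreasing weights the ratio remains $w_1K$, and the lower bound shows that this is unavoidable. In Section~\ref{seccut} we give conditional hardness results for \textsc{Minimum s-t Cut}, in which the whole instance is visible to the algorithm.

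\section{Problem formulation}

Let $E$ be a set of $n$ elements and let $\emptyset\neq\Phi\subseteq 2^E$ be the set of feasible solutions. Given nonnegative element costs $\pmb c$, the deterministic problem $\mathcal P$ asks for $X\in\Phi$ of minimum total cost $F(X,\pmb c)$. In the uncertain version we have $K\geq2$ nonnegative cost vectors $\pmb c_1,\dots,\pmb c_K$ and nonnegative weights $\pmb w=(w_1,\dots,w_K)$ of sum~1. All data are rational. For $\pmb y\in\mathbb R_+^K$ with sorted entries $y_{(1)}\geq\dots\geq y_{(K)}$, put $\owa(\pmb y)=\sum_jw_jy_{(j)}$. We study
\[
\textsc{Min-Owa}~\mathcal P:\quad \min_{X\in\Phi}\OWA(X),\qquad
\OWA(X)=\owa(F(X,\pmb c_1),\dots,F(X,\pmb c_K)).
\]

We write $[K]=\{1,\dots,K\}$, and intervals of indices consist of integers. Let $W_a=w_1+\dots+w_a$ and $W_0=0$, and let $W_{\min}$ be the smallest positive $W_a$. If $S_a$ indexes the $a$ largest entries of $\pmb y$ and $\delta_a=y_{(a)}-y_{(a+1)}\geq0$, where $y_{(K+1)}=0$, then
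\begin{equation}\label{layer}
\pmb y=\sum_{a\in[K]}\delta_a\one_{S_a},\qquad \owa(\pmb y)=\sum_{a\in[K]}\delta_aW_a .
\end{equation}

For $\gamma\geq1$, a \emph{$\gamma$-oracle} receives any nonnegative cost vector on $E$ and returns a $\gamma$-approximate solution of $\mathcal P$. An \emph{oracle algorithm} knows $E$, the scenarios and the weights, but learns about $\Phi$ only by calling the oracle. It may be adaptive and randomized, and its output need not be one of the oracle's answers.

\section{Known complexity results}

Our starting point is the following result.

\begin{thm}[\cite{KZ}]\label{thmKZ}
If $w_1\geq\dots\geq w_K$, then one call to a $\gamma$-oracle gives a $\gamma w_1K$-approximate solution to \textsc{Min-Owa}~$\mathcal P$.
\end{thm}

An example in~\cite{KZ} shows that the analysis of this particular algorithm is tight. For the Hurwicz weights $(\alpha,0,\dots,0,1-\alpha)$ and $\gamma=1$, the same paper gives the ratios $K-2+2\alpha$ for $\alpha\geq1/2$ and $K/\alpha$ for $0<\alpha<1/2$. It also shows that \textsc{Min-Owa Shortest Path} is not approximable for the median and for certain nondecreasing weights, unless P${}={}$NP.

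Later improvements need more than a solver for $\mathcal P$. Scenario aggregation~\cite{CGKZ} solves OWA problems with fewer scenarios. Baak et al.~\cite{BGKZ}, who describe Theorem~\ref{thmKZ} as the best general result, use algorithms for $p$-norm minimization. They also reduce the Hurwicz criterion to $K$ min-max problems. For min-max paths and related problems, polylogarithmic ratios are attainable in quasi-polynomial time~\cite{LXZ,BLR}. In multiobjective minimization, the optima of weighted sums form a $K$-approximation of the Pareto set, and this factor is tight (see~\cite{HHRT}). We know of no earlier result which determines the optimal guarantee for arbitrary OWA weights.

Some of our tools are borrowed. The rounding in Section~\ref{secalg} is the usual one for vertex cover~\cite{HO82}. Hiding a random solution is a standard way to prove oracle lower bounds~\cite{SF11}, and sampling algorithms have been matched by such bounds for subset problems in~\cite{EKMNS}. The other sources are named where they are used.

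\section{The problem with arbitrary weights}\label{secalg}

Our algorithm builds a nondecreasing sequence of $K$ multipliers, assigns them to the scenarios in a random order, and solves $\mathcal P$ for the weighted sum. A trial is useful if, for each $a$, the $a$ worst scenarios of an optimal solution receive multipliers from among the $m_a$ smallest ones. Small values of $m_a$ give a good ratio but a low success probability. We choose them by linear programming.

\subsection{The conflict program}

A \emph{cell} is a pair $(a,m)$ with $1\leq a\leq m\leq K$. It is \emph{diagonal} if $a=m$ and \emph{proper} otherwise. We write $(a,m)\preceq(i,l)$ if $i\leq a$ and $m\leq l$. A \emph{staircase} is a set $U$ of proper cells which is closed upwards under $\preceq$. Its weight is
\[
\omega(U)=\sum_{(a,m)\in U}\frac1{m-a}.
\]
With each cell we associate the point $p(a,m)=(m,\,mW_a/a)$ in the plane. Fix $\rho\geq1$. Two cells $e,f$, possibly equal, form a \emph{conflict} if the convex hull of $(0,0)$, $p(e)$ and $p(f)$ contains a point $(k,z)$ with $k\in[K]$ and $\rho z<W_k$. Define
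\begin{equation}\label{lp}
\begin{array}{rll}
H(\pmb w,\rho)=\min&\displaystyle\sum_{a<m}\frac{x_{(a,m)}}{m-a}\\[3mm]
\text{s.t.}&x_e+x_f\geq1&\text{for all conflicts }e,f,\\
&0\leq x_e\leq x_f&\text{for all }e\preceq f,\\
&x_e=0&\text{for all diagonal }e,
\end{array}
\end{equation}
with $H(\pmb w,\rho)=\infty$ if the program is infeasible. There are $O(K^2)$ variables and $O(K^4)$ constraints, so for rational $\rho$ the program can be built and solved in polynomial time. It is infeasible exactly when some conflict consists of diagonal cells only, since otherwise the indicator of all proper cells is feasible.

\subsection{The approximation algorithm}

Let $V$ be a nonnegative convex function on the real interval $[0,K]$ with $V(0)=0$. Its increments $v_j=V(j)-V(j-1)$ are nonnegative and nondecreasing. For a permutation $\pi$ of $[K]$, let $X_\pi$ be the answer of a $\gamma$-oracle to the costs $\sum_jv_{\pi(j)}\pmb c_j$.

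\begin{lem}\label{lemdom}
If $W_k\leq\rho V(k)$ for all $k\in[K]$, then $\OWA(X_\pi)\leq\gamma\rho\sum_jv_{\pi(j)}F(X,\pmb c_j)$ for all $\pi$ and all $X\in\Phi$.
\end{lem}
\begin{proof}
Any $a$ of the increments sum to at least $V(a)\geq W_a/\rho$. By~(\ref{layer}), $\owa(\pmb y)\leq\rho\sum_jv_{\pi(j)}y_j$ for all $\pmb y\geq0$. Apply this to the cost vector of $X_\pi$ and use the guarantee of the oracle.
\end{proof}

\begin{thm}\label{thmalg}
Let $\pmb w$ be arbitrary, let $H=H(\pmb w,\rho)<\infty$ and let $\epsilon\in(0,1]$. Then $\lceil4e^{2H}/\epsilon\rceil$ nonadaptive calls to a $\gamma$-oracle give a $(1+\epsilon)\gamma\rho$-approximate solution to \textsc{Min-Owa}~$\mathcal P$ with probability at least $3/4$. The additional work is polynomial per call.
\end{thm}
\begin{proof}
Let $x$ be optimal in~(\ref{lp}) and let $U=\{e:x_e\geq1/2\}$. This is a staircase with $\omega(U)\leq2H$, and it meets every conflict. Let $V$ be the lower boundary of the convex hull of $(0,0)$ and the points $p(e)$, $e\notin U$. It is defined on $[0,K]$, because $(K,K)\notin U$. Each point $(k,V(k))$ lies on a segment between two of the generating points. As the cells outside $U$ form no conflict, $W_k\leq\rho V(k)$. The algorithm draws $\lceil4e^{2H}/\epsilon\rceil$ independent uniform permutations $\pi$ and returns the best of the solutions $X_\pi$.

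For the analysis, number the scenarios so that the costs of an optimal solution satisfy $y_1\geq\dots\geq y_K$. Let $m_a$ be the largest $m$ with $(a,m)\notin U$. Since $U$ is a staircase, $m_a\geq a$ and $m_1\leq\dots\leq m_K$. By construction,
\begin{equation}\label{vm}
V(m_a)\leq m_aW_a/a .
\end{equation}
Let $\mathcal A$ be the event that $\pi(a)\leq m_a$ for all $a$. If the values of such a permutation are chosen in the order $\pi(1),\pi(2),\dots$, then there are always exactly $m_a-a+1$ choices for $\pi(a)$. Hence
\[
\Pr[\mathcal A]=\prod_{a\in[K]}\frac{m_a-a+1}{K-a+1}
=\prod_{(a,m)\in U}\frac{m-a}{m-a+1}\geq e^{-\omega(U)}\geq e^{-2H},
\]
and, given $\mathcal A$, each choice is uniform among the available ones. Fix $a$. The conditional probability that $j\in\pi([a])$ equals
\[
q_j=1-\prod_{i\leq a:\ m_i\geq j}\Bigl(1-\frac1{m_i-i+1}\Bigr).
\]
These numbers are nonincreasing in $j$, vanish for $j>m_a$, and sum to $a$. Since the $v_j$ are nondecreasing, Chebyshev's sum inequality and~(\ref{vm}) give
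\[
\Ex\Bigl[\sum_{i\leq a}v_{\pi(i)}\Bigm|\mathcal A\Bigr]=\sum_{j\leq m_a}q_jv_j\leq\frac a{m_a}V(m_a)\leq W_a .
\]
By~(\ref{layer}), $\Ex[\sum_jv_{\pi(j)}y_j\mid\mathcal A]\leq\owa(\pmb y)$. By Markov's inequality, the sum is at most $(1+\epsilon)\owa(\pmb y)$ with conditional probability at least $\epsilon/2$. In that case Lemma~\ref{lemdom} gives the required ratio. Each trial thus succeeds with probability at least $\epsilon e^{-2H}/2$, and all of them fail with probability at most $e^{-2}<1/4$.
\end{proof}

\subsection{Particular weight distributions}\label{secpart}

Let $V^*$ be the lower boundary of the convex hull of the points $(a,W_a)$, $0\leq a\leq K$. Define
\begin{equation}\label{rhostar}
\rho^*(\pmb w)=\max_{k:\,W_k>0}\frac{W_k}{V^*(k)}
=\max\Biggl\{1,\ \max_{\substack{0\leq a<k<b\leq K\\ W_k>0}}\frac{(b-a)W_k}{(b-k)W_a+(k-a)W_b}\Biggr\}
\end{equation}
and $\rho^0(\pmb w)=\max_k(W_k/k)/\min_k(W_k/k)$, which may be infinite. The last denominator in~(\ref{rhostar}) is at least $W_k$, so $\rho^*(\pmb w)\leq K$ for all weights. These two numbers are the ends of the trade-off:
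\begin{equation}\label{ends}
H(\pmb w,\rho)<\infty\iff\rho\geq\rho^*(\pmb w),\qquad
H(\pmb w,\rho)=0\iff\rho\geq\rho^0(\pmb w).
\end{equation}
The first equivalence holds because $p(a,a)=(a,W_a)$. For the second, $H=0$ means that there are no conflicts, and the lower boundary of the hull of the origin and all points $p(e)$ is the line of slope $\min_k(W_k/k)$. With this line as $V$, Lemma~\ref{lemdom} and~(\ref{layer}) show that one call with the average costs has ratio $\gamma\rho^0(\pmb w)$. The other end is also attained deterministically.

\begin{thm}\label{thmdet}
For arbitrary weights, \textsc{Min-Owa}~$\mathcal P$ is deterministically approximable within $\gamma\rho^*(\pmb w)$ by at most $K!$ calls to a $\gamma$-oracle. If some $K-r$ consecutive weights are nonincreasing, then $K^r$ calls suffice.
\end{thm}
\begin{proof}
Take $V=V^*$ and try every distinct rearrangement of its increments. One of them assigns $v_j$ to the $j$th largest entry of an optimal cost vector $\pmb y$, for every $j$. For this one, the weighted sum in Lemma~\ref{lemdom} equals $\sum_a\delta_aV^*(a)\leq\owa(\pmb y)$, which proves the ratio.

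If $v_j<v_{j+1}$, then $V^*(j)=W_j$, and so $w_j\leq v_j<v_{j+1}\leq w_{j+1}$. The increments are therefore constant along every nonincreasing run of weights. A run of length $K-r$ leaves at most $K!/(K-r)!\leq K^r$ rearrangements.
\end{proof}

For nonincreasing weights, $V^*(k)=k/K$ and $\rho^*=w_1K$. Thus Theorem~\ref{thmKZ} is the case $r=0$. Two other cases follow.

\begin{cor}\label{corhur}
Let $\mathcal P$ be polynomially solvable. The Hurwicz criterion with $\alpha\in(0,1]$ is approximable within $\max\{K-1,\alpha K\}$ by at most $K$ calls. The trimmed mean which discards the $r<K/2$ largest and the $r$ smallest costs is approximable within $(K-r)/(K-2r)$ by $\binom Kr$ calls.
\end{cor}
\begin{proof}
In the first case $W_k=\alpha$ and $V^*(k)=k\min\{\alpha/(K-1),1/K\}$ for $1\leq k<K$. In the second case $V^*(k)=\max\{0,k-r\}/(K-r)$. Substitute these into~(\ref{rhostar}).
\end{proof}

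For $K\geq3$ and every $\alpha\in(0,1)$, the first ratio is strictly smaller than the corresponding ratio in~\cite{KZ}.

Nondecreasing weights illustrate the interior of the trade-off. Here $W_a$ is convex in $a$, so $U_\rho=\{(a,m):W_m/m>\rho W_a/a\}$ is a staircase. Each of its cells conflicts with itself. The points of all other cells lie on or above the convex graph of $W/\rho$, so these cells form no conflict. Hence $\omega(U_\rho)/2\leq H(\pmb w,\rho)\leq\omega(U_\rho)$.

For example, let $w_j=(2j-1)/K^2$ and $2\leq\rho\leq K/2$. Then $U_\rho=\{(a,m):m>\rho a\}$. Each value of $m$ contributes at most $2/\rho$ to its weight, and the cells with $a\leq K/(2\rho)$ and $m>K/2$ contribute at least $K/(8\rho)$. Thus $H=\Theta(K/\rho)$, and the ratio $O(K/\log K)$ is attainable in polynomial time. The next section shows that no oracle algorithm attains $o(K/\log K)$ in polynomial time.

\section{The problem with a limited number of oracle calls}\label{seclow}

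We now show that~(\ref{lp}) also bounds the power of every oracle algorithm. We first prove an entropy inequality for doubly stochastic matrices. We then use the dual of~(\ref{lp}) to build a cost vector which few weighted sums can detect, and finally we hide a solution with approximately this cost vector.

\subsection{An entropy inequality}

For a doubly stochastic $K\times K$ matrix $P$, let $P(R)$ be the sum of its entries in $R\subseteq[K]^2$. Put
\[
D(P)=\sum_{i,j}P_{ij}\ln(KP_{ij})=\frac1K\sum_{i,j}\varphi(KP_{ij}),\qquad \varphi(t)=t\ln t-t+1\geq0 .
\]

\begin{lem}\label{lement}
There is an absolute constant $C\geq1$ with the following property. Let $\epsilon\in(0,1/2]$ and let $U$ be a staircase. Suppose that each $(i,l)\in U$ lies in a rectangle $R=[1,a]\times[b,K]$ such that
\begin{equation}\label{rect}
P(R)\leq(1-\epsilon)|R|/K\qquad\text{and}\qquad P(R)\leq(l-i)/\epsilon .
\end{equation}
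Then $\omega(U)\leq C\epsilon^{-7}D(P)$.
\end{lem}
\begin{proof}
\emph{Step 1: the size of $U$.} Let $Z=\{(i,j):KP_{ij}\leq1-\epsilon/2\}$. Since $\varphi(1-t)\geq t^2/2$ for $t\in[0,1]$, we have $|Z|\leq8KD(P)/\epsilon^2$. By the first inequality in~(\ref{rect}), $Z$ occupies at least an $\epsilon/2$ fraction of each of the rectangles $R$.

The Hardy--Littlewood maximal operator maps $f$ to the function $i\mapsto\sup_{I\ni i}|I|^{-1}\sum_{j\in I}|f(j)|$, where $I$ ranges over intervals. It is bounded on $\ell_2(\mathbb Z)$~\cite{HL30}. Apply it to $\one_Z$ in one coordinate and then in the other. The resulting function is at least $\epsilon/2$ on $U$ and has squared norm $O(|Z|)$. Therefore
\begin{equation}\label{area}
|U|/K=O(\epsilon^{-4})D(P).
\end{equation}

\emph{Step 2: cells near the diagonal.} The reflection $(i,j)\mapsto(K+1-j,K+1-i)$, applied to both $P$ and $U$, preserves the assumptions, the weights of cells and $D(P)$. So it suffices to bound the weight of $U'=\{(i,l)\in U:i+l\leq K+1\}$.

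For an integer $d\geq1$, let $A_d$ be the set of rows $i$ which contain a cell $(i,l)\in U'$ with $l-i\leq d$. If $d\leq K/2$, such a cell has $l\leq3K/4+1/2$, so its row has at least $K/4$ cells of $U$. Thus
\begin{equation}\label{top}
|A_d|\leq4|U|/K\qquad\text{for }d\leq K/2 .
\end{equation}
Moreover, every $i\in A_d$ satisfies
\begin{equation}\label{cross}
P([i+1,K]\times[1,i])=P([1,i]\times[i+1,K])\leq d/\epsilon+d\leq2d/\epsilon .
\end{equation}
The equality holds because $P$ is doubly stochastic. For the inequality, $[1,i]\times[l,K]$ lies in the rectangle of $(i,l)$, and there are fewer than $d$ columns between $i$ and $l$.

Let $B=4\lceil8/\epsilon\rceil$. Call an entry of $P$ \emph{heavy} if it is at least $\epsilon/(4Bd)$, and let $h_d$ be the sum of the heavy entries. We claim that
\begin{equation}\label{rec}
|A_d|\leq\tfrac14|A_{3Bd}|+10h_d/\epsilon .
\end{equation}
Split $[K]$ into consecutive blocks of $Bd$ rows, the last one possibly shorter. The blocks which meet $A_d$ are of three kinds.
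\begin{itemize}
\item \emph{The first block.} Let $i$ be its largest member of $A_d$, with cell $(i,l)$ and rectangle $R=[1,a]\times[b,K]$. Then $b\leq l\leq2Bd$. Since $P(R)\leq(1-\epsilon)a$, we have $P([1,a]\times[1,b-1])\geq\epsilon a$. Entries which are not heavy contribute at most $\epsilon a/2$ to this sum. So the block has at most $i\leq a\leq2h_d/\epsilon$ members of $A_d$.

\item \emph{Later blocks with more than $Bd/4$ members of $A_d$.} Let $i<i'$ be the extreme members in such a block and let $J=[i+1,i']$. Then $8d/\epsilon\leq Bd/4\leq|J|\leq Bd$. By~(\ref{cross}), $P(J\times J)\geq|J|-4d/\epsilon\geq|J|/2$. Entries which are not heavy contribute at most $|J|/4$, so the heavy ones contribute at least $Bd/16$. The squares $J\times J$ are disjoint, so these blocks have at most $16h_d\leq8h_d/\epsilon$ rows in total.

\item \emph{Later blocks with at most $Bd/4$ members of $A_d$.} Since $U$ is a staircase, the whole block preceding such a block lies in $A_{3Bd}$. So these blocks have at most $|A_{3Bd}|/4$ members of $A_d$ in total.
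\end{itemize}
Adding the three bounds gives~(\ref{rec}).

\emph{Step 3: summation over scales.} Put $\Delta=\epsilon K/(32B)$, and let $d$ range over those powers $1,3B,(3B)^2,\dots$ which do not exceed $\Delta$. All the thresholds $\epsilon/(4Bd)$ are then at least $8/K$. An entry with $KP_{ij}=t$ can be heavy only if $t\geq8$, and then for at most $1+\ln(t/8)\leq\ln t-1$ values of $d$. As $t(\ln t-1)\leq\varphi(t)$, we get $\sum_dh_d\leq D(P)$. Sum~(\ref{rec}) over $d$ and apply~(\ref{top}) to the largest scale, which is allowed since $3B\Delta\leq K/2$. Together with~(\ref{area}), this gives
\[
\sum_d|A_d|\leq\tfrac43\bigl(|U|/K+10D(P)/\epsilon\bigr)=O(\epsilon^{-4})D(P).
\]
Assign each cell $(i,l)\in U'$ with $l-i\leq\Delta/(3B)$ to the smallest power $d\geq l-i$ of $3B$. Then $d\leq\Delta$, $i\in A_d$, and the cell weighs at most $3B/d$. Each row has at most $d$ cells assigned to $d$, so the assigned cells weigh at most $3B\sum_d|A_d|=O(\epsilon^{-5})D(P)$. By~(\ref{area}), the remaining cells weigh at most $3B|U|/\Delta=O(\epsilon^{-7})D(P)$.
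\end{proof}

\subsection{A cost vector which is hard to detect}

For $\pmb\lambda\in\mathbb R_+^K$, let $\Lambda_k$ denote the sum of its $k$ smallest entries. This sequence is convex and $\Lambda_0=0$.

\begin{lem}\label{lemvec}
Let $\epsilon\in(0,1/2)$ and let $T$ be finite with $0<T\leq H(\pmb w,\rho)$. There is a vector $\pmb y$ with $K/W_{\min}\geq y_1\geq\dots\geq y_K\geq0$ and $\owa(\pmb y)\leq1/\rho$ which has the following property. If $\pmb\lambda\geq0$ satisfies $\Lambda_k\geq W_k$ for all $k$, and $\pi$ is a uniform permutation, then
\[
\Pr\Bigl[\sum_iy_i\lambda_{\pi(i)}<1-2\epsilon\Bigr]\leq e^{-\epsilon^8T/(2C)} .
\]
\end{lem}
\begin{proof}
There are numbers $t_\kappa\geq0$ of sum $T$, indexed by the conflicts, such that
\begin{equation}\label{dual}
\sum_{\kappa\text{ meets }U}t_\kappa\leq\omega(U)\qquad\text{for every staircase }U .
\end{equation}
If~(\ref{lp}) is infeasible, put all the mass on a conflict of diagonal cells. Otherwise take optimal dual multipliers of the conflict constraints. They sum to $H(\pmb w,\rho)$, and $\sum_{\kappa=\{e,f\}}t_\kappa(x_e+x_f)$ is at most the objective value of any $x$ satisfying the other, homogeneous, constraints. Taking $x=\one_U$ gives~(\ref{dual}), and we scale the multipliers down to sum $T$.

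For a conflict $\kappa$ of cells $(a_1,m_1)$ and $(a_2,m_2)$, write a witnessing point as $(k,z)=\sum_{s=1}^2\theta_sp(a_s,m_s)$, where $\theta_s\geq0$ and $\theta_1+\theta_2\leq1$. Note that $W_k>\rho z\geq0$. Define
\[
\pmb y^\kappa=\frac1{W_k}\sum_{s=1}^2\theta_s\frac{m_s}{a_s}\one_{[a_s]},\qquad
\pmb y=\frac1T\sum_\kappa t_\kappa\pmb y^\kappa .
\]
Each $\pmb y^\kappa$ is nonincreasing, has entries at most $K/W_{\min}$, and satisfies $\owa(\pmb y^\kappa)=z/W_k<1/\rho$. Since $\owa$ is linear on nonincreasing vectors, $\pmb y$ has the same properties.

We may assume that $\lambda_1\leq\dots\leq\lambda_K$, and that the event $\mathcal E$ in the statement has probability $q>0$. The matrix $P_{ij}=\Pr[\pi(i)=j\mid\mathcal E]$ is doubly stochastic, and $\pmb y^\top P\pmb\lambda<1-2\epsilon$. The inequality of Carlen, Lieb and Loss~\cite[Theorem~1.1]{CLL} states that
\[
\Ex\prod_if_i(\pi(i))\leq\prod_i\Bigl(\frac1K\sum_jf_i(j)^2\Bigr)^{1/2}
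\]
for all nonnegative functions $f_1,\dots,f_K$ on $[K]$. For $f_i(j)=\sqrt{KP_{ij}}$ the right side equals~1. Restricting the left side to $\mathcal E$ and applying Jensen's inequality, we obtain
\begin{equation}\label{cll}
q\,e^{D(P)/2}\leq1 .
\end{equation}

Call a cell $(a,m)$ \emph{deficient} if
\begin{equation}\label{def}
\sum_{i\leq a}(P\pmb\lambda)_i<(1-\epsilon)\frac am\Lambda_m .
\end{equation}
If neither cell of $\kappa$ is deficient, then the convexity of $\Lambda$ gives
\[
(\pmb y^\kappa)^\top P\pmb\lambda\geq\frac{1-\epsilon}{W_k}\sum_s\theta_s\Lambda_{m_s}\geq(1-\epsilon)\frac{\Lambda_k}{W_k}\geq1-\epsilon .
\]
As $(1-\epsilon)^2>1-2\epsilon$, the conflicts which contain a deficient cell have total multiplier at least $\epsilon T$.

Now fix a deficient cell $(a,m)$. The vector $\pmb\lambda$ is a nonnegative combination of the vectors $\one_{[b,K]}$, and both sides of~(\ref{def}) are linear on nondecreasing vectors. Hence~(\ref{def}) holds for one of the vectors $\one_{[b,K]}$, necessarily with $b\leq m$. With $R=[1,a]\times[b,K]$ and $u=m-b+1$, this says that
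\[
P(R)<(1-\epsilon)au/m .
\]
Since $u/m\leq(K-b+1)/K$, we get $P(R)\leq(1-\epsilon)|R|/K$. Also,
\[
u-(m-a)=a-(b-1)\leq P(R)<(1-\epsilon)u .
\]
So $m-a>\epsilon u>0$, the cell is proper, and $P(R)<(m-a)/\epsilon$. Every cell $(i,l)\succeq(a,m)$ therefore lies in $R$ and satisfies~(\ref{rect}).

Thus the upward closure $U$ of the deficient cells is a staircase to which Lemma~\ref{lement} applies. By~(\ref{dual}), $\epsilon T\leq\omega(U)\leq C\epsilon^{-7}D(P)$. The claim now follows from~(\ref{cll}).
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thmlow}
Let $\pmb w$ be arbitrary, $\gamma,\rho\geq1$ and $\epsilon\in(0,1/3)$, and let $T$ be finite with $0<T\leq H(\pmb w,\rho)$. There are $K$ zero-one scenarios, on a set $E$ of size polynomial in $K$, $T$, $\gamma\rho$, $1/\epsilon$ and $1/W_{\min}$, with the following property. For every oracle algorithm which makes at most $N$ calls, there are $\Phi$ and a $\gamma$-oracle for which the algorithm returns a $(1-3\epsilon)\gamma\rho$-approximate solution with probability at most
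\[
(2N+1)\,e^{-\epsilon^8T/(2C)} .
\]
\end{thm}
\begin{proof}
Take $\pmb y$ from Lemma~\ref{lemvec} and put
\[
r=\lceil T\rceil+K,\qquad M=\frac{2\gamma\rho(r+1)}\epsilon,\qquad
h=\Bigl\lfloor\frac M{W_{\min}}\Bigr\rfloor,\qquad
s_i=r+\Bigl\lceil\frac{My_i}{\gamma(1-2\epsilon)}\Bigr\rceil .
\]
Let $E$ consist of disjoint groups $E_1,\dots,E_K$ of size $3hs_1$, and let $\pmb c_j$ be the indicator of $E_j$. A \emph{decoy} is a set which, for some $k$ with $W_k>0$, consists of $\lfloor M/W_k\rfloor$ elements from each of $k$ groups. Its OWA value is at least $M-1$.

Let $\Phi$ consist of all decoys and one random set $X^*$. To form $X^*$, draw a uniform permutation $\pi$ and then a uniform subset of $s_i$ elements of $E_{\pi(i)}$ for each $i$. We have
\[
\OWA(X^*)\leq r+1+\frac M{\gamma\rho(1-2\epsilon)}\leq\frac{M(1+\epsilon/2)}{\gamma\rho(1-2\epsilon)} .
\]
Hence $(1-3\epsilon)\gamma\rho\,\OWA(X^*)\leq M(1-\epsilon/2)<M-1$, and no decoy is an acceptable output.

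The oracle answers a query with the lexicographically first cheapest decoy whenever this is a valid $\gamma$-approximate answer, and with $X^*$ otherwise. Fix a query $\pmb c\geq0$ independently of $X^*$. Let $\lambda_j$ be the $h$th smallest cost in $E_j$, and let $\beta=\min_{k:\,W_k>0}\Lambda_k/W_k$. Since $\lfloor M/W_k\rfloor\leq h$, the cheapest decoy costs at most $M\beta$.

The probability that $X^*$ contains at least $r$ of the $h$ cheapest elements of some group is at most $K\binom{s_1}r(3s_1)^{-r}\leq K3^{-r}\leq e^{-T}$. Outside this event,
\[
F(X^*,\pmb c)\geq\sum_i(s_i-r)\lambda_{\pi(i)}\geq\frac M{\gamma(1-2\epsilon)}\sum_iy_i\lambda_{\pi(i)} .
\]
If $\beta>0$, Lemma~\ref{lemvec} applied to $\pmb\lambda/\beta$ shows that the right side is at least $M\beta/\gamma$, except with probability $\eta=e^{-\epsilon^8T/(2C)}$. If $\beta=0$, the same bound is trivial. Since $e^{-T}\leq\eta$, the oracle returns the decoy with probability at least $1-2\eta$.

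Fix the random bits of the algorithm and run it with the decoy answers. The queries and the output of this run do not depend on $X^*$. The true run coincides with it except with probability at most $2N\eta$. Its output equals $X^*$ with probability at most $\binom{3hs_1}{s_1}^{-1}\leq3^{-r}\leq\eta$. Averaging over the random bits and then fixing a worst $X^*$ completes the proof.
\end{proof}

By~(\ref{ends}), $T$ can be arbitrarily large when $\rho<\rho^*(\pmb w)$. So, for fixed weights with $\rho^*(\pmb w)>1$, every constant ratio below $\gamma\rho^*(\pmb w)$ requires $\exp(n^{\Omega(1)})$ calls. For $\gamma=1$ this shows that the ratios in Theorem~\ref{thmdet} and Corollary~\ref{corhur} are optimal among oracle algorithms. For unbounded $K$ we get the following characterization.

\begin{cor}\label{corpoly}
Fix $\gamma\geq1$. Consider any family of weight vectors with polynomially computable target ratios $\rho(\pmb w)\geq1$, such that $\rho(\pmb w)$ and $1/W_{\min}$ are at most $K^{O(1)}$. The following statements are equivalent, where the algorithms must succeed with probability at least $1/2$.
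\begin{enumerate}
\item[(i)] For every $\epsilon>0$, some oracle algorithm attains the ratio $(1+\epsilon)\gamma\rho(\pmb w)$ with a number of calls polynomial in the encoding length of the scenarios.
\item[(ii)] For every $\epsilon>0$, we have $H(\pmb w,(1+\epsilon)\rho(\pmb w))=O(\log K)$ on the family.
\item[(iii)] For every $\epsilon>0$, the algorithm of Theorem~\ref{thmalg} attains the ratio $(1+\epsilon)\gamma\rho(\pmb w)$ with $K^{O(1)}$ calls.
\end{enumerate}
\end{cor}
\begin{proof}
We may assume $\epsilon\leq1$. Theorem~\ref{thmalg}, with target $(1+\epsilon/3)\rho(\pmb w)$ and accuracy $\epsilon/3$, shows that (ii) implies (iii). Clearly (iii) implies (i). Assume (i), and choose $\delta>0$ with $(1-3\delta)(1+\epsilon)\geq1+\delta$. Apply Theorem~\ref{thmlow}, with accuracy $\delta$, to the algorithm of ratio $(1+\delta)\gamma\rho(\pmb w)$. It gives $e^{\delta^8T/(2C)}\leq(K+T)^{O(1)}$ for every finite positive $T\leq H(\pmb w,(1+\epsilon)\rho(\pmb w))$. Every such $T$ is therefore $O(\log K)$.
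\end{proof}

\section{The minimum $s$-$t$ cut problem}\label{seccut}

In this section we show that both ratios in~(\ref{ends}) are tight for cuts in explicitly given undirected graphs. We use the Small-Set Expansion Hypothesis (SSEH, see~\cite{RST}) and the Unique Games Conjecture (UGC)~\cite{KH02}. A proof of the latter has been announced in~\cite{OAI}, but we keep it as a hypothesis. We allow repeated scenarios, which can be made distinct by adding a pendant edge.

Both reductions start from the following problem, called \textsc{Gap}$(m,\delta)$. The input is an edge-weighted graph $G$ and a list of probability measures on its vertices. The \emph{cost} of a vertex coloring with colors in $[m]$ is the weight of the bichromatic edges. A color is \emph{dominant} for a measure if it has measure at least $1-\delta$. We must distinguish two cases.
\begin{description}
\item[Yes:] Some coloring of cost at most $\delta$ gives each color measure $1/m$ under every measure.
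\item[No:] In every coloring of cost at most $1/\delta$, at least a $1-\delta$ fraction of the measures have a dominant color.
\end{description}

\begin{lem}\label{lemgap}
Let $m\geq2$ and $\delta\in(0,1/4)$. Under SSEH, \textsc{Gap}$(m,\delta)$ with a single measure is NP-hard. Under UGC, \textsc{Gap}$(m,\delta)$ is NP-hard whenever $m$ is a power of two.
\end{lem}
\begin{proof}
We use the following consequence of~\cite[Theorem~3.5]{RST}, for graphs of total weight~1 with their stationary measure. Under SSEH, for all sufficiently small $\eta$, it is NP-hard to distinguish graphs which have a partition into $m$ parts of equal measure cutting weight $O(\eta)$ from graphs in which every set of measure between $\delta$ and $1/2$ has boundary weight $\Omega_\delta(\sqrt\eta)$. If no color is dominant, then some union of colors has measure in this range. Multiplying the weights by $\eta^{-3/4}$ proves the first claim.

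For the second claim we adapt the reduction of Chawla et al.~\cite{CKKRS}. UGC says that for every $\eta\in(0,1/2)$ there is $R$ for which the following problem is NP-hard. Given constraints $(u,v,\phi)$, each requiring $\ell(v)=\phi(\ell(u))$ for a permutation $\phi$ of $[R]$, distinguish whether some labeling $\ell$ satisfies a $1-\eta$ fraction of them or none satisfies more than an $\eta$ fraction.

Give each variable $u$ a copy of $[m]^R$, and list the uniform measure on this copy once for each occurrence of $u$ in a constraint. A coloring is a family of maps $f_u:[m]^R\to[m]$. The influence of a coordinate on $f$ is the probability that resampling it changes $f$. Let $I(f)$ be the sum of the influences. We choose the edges and their weights so that the cost of a coloring is
\[
\frac\delta2\,\Ex_u I(f_u)+\frac\delta{2\eta}\,\Ex_{(u,v,\phi)}\Pr_x[f_u(x\circ\phi)\neq f_v(x)],
\]
where the first expectation is over a random endpoint of a random constraint. If $\ell$ satisfies a $1-\eta$ fraction of the constraints, then $f_u(x)=x_{\ell(u)}$ gives the Yes case.

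Conversely, suppose that the cost is at most $1/\delta$ and that more than a $\delta$ fraction of the measures have no dominant color. Let $B=8/\delta^3$, and identify $[m]$ with the strings of $\log_2m$ bits. If $f$ has no dominant color and $I(f)\leq B$, then some output bit of $f$ takes each value with probability at least $\delta/\log_2m$. The total influence of the input bits on this bit is at most $mB\log_2m$. By~\cite{KKL}, a Boolean function with variance bounded below and total influence bounded above has a variable whose influence is bounded below independently of the dimension. So $f$ has a coordinate of influence at least some $\beta=\beta(m,\delta)>0$.

Take $\eta\leq\beta\delta^3/32$. By Markov's inequality, for at least a $\delta/4$ fraction of the constraints, one endpoint has no dominant color, both endpoints have $I\leq B$, and the disagreement probability is at most $\beta/4$. Such a constraint matches two coordinates of influence at least $\beta/2$. Label each variable by a random coordinate of influence at least $\beta/2$, if there is one. In expectation this satisfies at least a $(\delta/4)(\beta/2B)^2$ fraction of the constraints, which exceeds $\eta$ when $\eta$ is small.
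\end{proof}

We turn $G$ into a network as follows. For each vertex $x$, create a path $s=x^0,x^1,\dots,x^m=t$. For each edge $xx'$ of $G$ and each $0<i<m$, add a \emph{link} between $x^i$ and $(x')^i$, whose cost in every scenario is the weight of $xx'$. A cut defines a coloring, in which the color of $x$ is the first $i$ such that $x^i$ is on the side of $t$. The cut then contains the $i$th edge of the path of $x$, and its links cost at least as much as the coloring. Conversely, a coloring gives a cut which contains exactly these path edges, and whose links cost at most $m$ times as much as the coloring.

\subsection{Constant number of scenarios}

\begin{thm}
Assume SSEH and fix any $\pmb w$ with $\rho^*(\pmb w)>1$. Then it is NP-hard to approximate \textsc{Min-Owa Minimum s-t Cut} within any constant smaller than $\rho^*(\pmb w)$.
\end{thm}
\begin{proof}
Let $a<k<b$ attain the maximum in~(\ref{rhostar}), and let $m=b-a$. For $i\in[m]$, let $\pmb y^i$ be the indicator of the union of $[a]$ and the $i$th cyclic interval of length $k-a$ in $[a+1,b]$. Then $\owa(\pmb y^i)=W_k$. The average of these vectors has OWA value $W_a+\frac{k-a}m(W_b-W_a)=W_k/\rho^*(\pmb w)$.

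Take an instance of \textsc{Gap}$(m,\delta)$ with one measure $\mu$, and give the $i$th edge of the path of $x$ the cost vector $\mu(x)\pmb y^i$. In the Yes case, some cut has OWA value at most $W_k/\rho^*(\pmb w)+m\delta$. In the No case, every cut has value at least $\min\{1/\delta,(1-\delta)W_k\}$. Let $\delta\to0$.
\end{proof}

\subsection{Unbounded scenario set}

Let $Q:[0,1]\to[0,1]$ be continuous and nondecreasing, with $Q(0)=0$ and $Q(1)=1$. For each $K$ it defines the weights $w_j=Q(j/K)-Q((j-1)/K)$, which we assume to be rational and polynomially computable. By Section~\ref{secpart}, the average costs give, for every $K$, the possibly infinite ratio
\[
\rho^0(Q)=\sup_{0<\tau\leq1}\frac{Q(\tau)}\tau\Big/\inf_{0<\sigma\leq1}\frac{Q(\sigma)}\sigma .
\]

\begin{thm}
Assume UGC, fix $Q$ with $\rho^0(Q)>1$, and let $K$ be a part of the input. Then it is NP-hard to approximate \textsc{Min-Owa Minimum s-t Cut} within any constant smaller than $\rho^0(Q)$.
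\end{thm}
\begin{proof}
Fix dyadic rationals $\sigma,\tau\in(0,1]$, a power of two $m\geq2$ with $\tau m$ integral, and a small $\delta>0$. From one \textsc{3-Sat} formula we build an instance of \textsc{Gap}$(m,\delta)$ and a two-terminal \emph{gadget} with its own scenarios. In the Yes case, some cut of the gadget will cost $1/\sigma$ in a $\sigma$ fraction of the scenarios and 0 in the others. In the No case, every cut of the gadget will cost at least $1-\delta$ in at least a $1-\delta$ fraction of the scenarios.

The gadget follows the idea of Feige's partition systems~\cite{FE98}. By~\cite{ALMSS,RA98}, for every $\eta>0$ the formula reduces to a biregular bipartite graph with maps $\phi_{vu}:[R]\to[R]$ on its edges, where $R$ is a constant. Either some labeling satisfies $\phi_{vu}(\ell(v))=\ell(u)$ on all edges, or none does so on more than an $\eta$ fraction. For each right vertex $v$, join the terminals by a path of $R$ edges.

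A scenario consists of a uniform left vertex $u$, independent uniform neighbors $v_1,\dots,v_q$ of $u$, and a set $S\subseteq[R]$ containing each label independently with probability $\sigma$. For constant $q$, this distribution is uniform on a list of polynomial length. The $i$th edge of the path of $v$ costs $|\{j:v_j=v,\ \phi_{vu}(i)\in S\}|/(q\sigma)$. A satisfying labeling gives the cut required in the Yes case.

In the No case, choose one edge of a given cut on each path, which labels the right vertices. Two independent neighbors of $u$ project to the same label with probability at most $\eta$. Otherwise, labeling each $u$ by the projection of a random neighbor would satisfy too many edges. The cost of the chosen edges thus has mean~1 and variance at most $(1/q+\eta)/\sigma$. For large $q$ and small $\eta$, Chebyshev's inequality gives the required property.

Now replace each path edge of the network of $G$ by a copy of the gadget. A scenario of the new network consists of a measure $\mu$ from the list, one of the $m$ cyclic intervals $J\subseteq[m]$ of length $\tau m$, and a scenario of the gadget. The costs in the $i$th copy on the path of $x$ are multiplied by $\mu(x)/\tau$ if $i\in J$, and by 0 otherwise.

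In the Yes case, the multipliers of the copies selected by the balanced coloring sum to~1 for every pair $(\mu,J)$. Using the good cut in each of these copies gives OWA value at most $Q(\sigma)/\sigma+m\delta$.

In the No case, a cut whose links cost more than $1/\delta$ has OWA value above $1/\delta$. For any other cut, the selected copies have total multiplier at least $(1-\delta)/\tau$ for at least a $(1-\delta)\tau$ fraction of the pairs $(\mu,J)$. Fix such a pair. By Markov's inequality, in at least a $1-\sqrt\delta$ fraction of the gadget scenarios, the selected copies of unscaled cost below $1-\delta$ carry at most a $\sqrt\delta$ share of this total. The OWA value is therefore at least
\[
(1-\delta)^2(1-\sqrt\delta)\,Q\bigl((1-\delta)(1-\sqrt\delta)\tau\bigr)/\tau .
\]
This tends to $Q(\tau)/\tau$ as $\delta\to0$. Since $Q$ is continuous, suitable $\sigma$, $\tau$ and $\delta$ give any constant gap below $\rho^0(Q)$.
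\end{proof}

\section{Summary}

We have extended the $w_1K$-approximation theorem of~\cite{KZ} to all weight distributions. For each of them, the program~(\ref{lp}) determines how many calls to a deterministic solver a given ratio requires, up to a polynomial in this number and a factor $1+\epsilon$ in the ratio. Table~\ref{tab} collects the guarantees.

\begin{table}[ht]
\centering\small
\caption{Ratios for an arbitrary polynomially solvable problem $\mathcal P$.}\label{tab}
\begin{tabular}{l|l|l|l}\hline
Weights & Ratio in \cite{KZ} & Ratio here & Calls\\ \hline
arbitrary, any $\rho\geq\rho^*(\pmb w)$ & none & $(1+\epsilon)\rho$ & $O(e^{2H(\pmb w,\rho)}/\epsilon)$\\
arbitrary & none & $\rho^*(\pmb w)\leq K$ & $\leq K!$\\
nonincreasing run of length $K-r$ & $w_1K$ if $r=0$ & $\rho^*(\pmb w)$ & $\leq K^r$\\
Hurwicz, $1/2\leq\alpha\leq1$ & $K-2+2\alpha$ & $\max\{K-1,\alpha K\}$ & $\leq K$\\
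Hurwicz, $0<\alpha<1/2$ & $K/\alpha$ & $K-1$ & $K$\\
mean trimmed by $r\geq1$ on each side & none & $(K-r)/(K-2r)$ & $\binom Kr$\\
$w_j=(2j-1)/K^2$ & none & $O(K/\log K)$ & $K^{O(1)}$\\ \hline
\end{tabular}
\end{table}

The lower bound concerns algorithms which work for every $\mathcal P$, so particular problems may admit better ratios. Its instances grow with $1/W_{\min}$, and Corollary~\ref{corpoly} does not cover families whose first positive weight is superpolynomially small. We also leave open whether Theorem~\ref{thmalg} can be derandomized with only a polynomial increase in the running time.

\begin{thebibliography}{99}\small
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{BGKZ} W. Baak, M. Goerigk, A. Kasperski, P. Zieli\'nski. Robust min-max (regret) optimization using ordered weighted averaging. arXiv:2308.08522.
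\bibitem{BLR} E. Bamas, S. Li, L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490.
\bibitem{CLL} E. Carlen, E. H. Lieb, M. Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.} 13, 2006. arXiv:math/0508096.
\bibitem{CGKZ} A. Chassein, M. Goerigk, A. Kasperski, P. Zieli\'nski. Approximating multiobjective combinatorial optimization problems with the OWA criterion. arXiv:1804.03594.
\bibitem{CKKRS} S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. \emph{Comput. Complexity} 15, 2006.
\bibitem{EKMNS} B. C. Esmer, A. Kulik, D. Marx, D. Neuen, R. Sharma. Optimally repurposing existing algorithms to obtain exponential-time approximations. SODA 2024.
\bibitem{FE98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{HL30} G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Math.} 54, 1930.
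\bibitem{HHRT} S. Helfrich, A. Herzel, S. Ruzika, C. Thielen. Using scalarizations for the approximation of multiobjective optimization problems: towards a general theory. arXiv:2305.15173.
\bibitem{HO82} D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. \emph{SIAM J. Comput.} 11, 1982.
\bibitem{KKL} J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS 1988.
\bibitem{KZ} A. Kasperski, P. Zieli\'nski. Combinatorial optimization problems with uncertain costs and the OWA criterion. \emph{Theoret. Comput. Sci.} 565, 2015. arXiv:1305.5339.
\bibitem{KH02} S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.
\bibitem{LXZ} S. Li, C. Xu, R. Zhang. Polylogarithmic approximations for robust $s$-$t$ path. ICALP 2024.
\bibitem{OAI} OpenAI. The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.
\bibitem{RST} P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012. arXiv:1011.2586.
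\bibitem{RA98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{SF11} Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{YA88} R. R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. \emph{IEEE Trans. Systems Man Cybernet.} 18, 1988.
\end{thebibliography}

\end{document}
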